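\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\E{{\mathbb E}}
\def\tx{{\tilde{x}}}
\def\te{{\tilde{e}}}
\def\be{{\bar{e}}}
\def\bY{{\bar{Y}}}
\def\hp{{\hat{p}}}
\def\hz{{\hat{z}}}
\def\tDelta{{\tilde{\Delta}}}
\def\one{{\mathbf 1}}
\def\sign{\operatorname{sign}}
\def\osc{\operatorname{osc}}
\def\TV{\operatorname{TV}}
\def\KL{\operatorname{KL}}
\def\CD{C_{\mathrm{down}}}
\def\CU{C_{\mathrm{up}}}

\title{Communication-Optimal Distributed Hedge with Error-Feedback\\
against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

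\begin{abstract}
When an online learner is spread over $k$ workers, each worker sees only the
losses of its own rounds. Over $T$ rounds, the workers can obtain regret of order
$\sqrt{T}$ with order $T$ messages, or regret of order $\sqrt{kT}$ with none.
Kanade, Liu and Radunovi\'c (2012) asked whether regret $o(\sqrt{kT})$ is possible
with $o(T)$ messages against an adaptive adversary. In this paper, we answer this
question and determine the optimal trade-off. We run Hedge with two-way sign
compression and error-feedback, and show that one can sample exactly from the
error-corrected iterate although no node knows it. With $n$ experts, this gives
regret $\sqrt{(T/2)\ln n}+1$ using $\tilde{O}((kT)^{2/3})$ messages. More
generally, for every regret $R$ between this value and a small multiple of
$\sqrt{kT}$, the necessary and sufficient number of messages is, up to logarithmic
factors,
\[
T\min\Big\{1,\ \frac{k}{R},\ \sqrt{\frac{nk}{T}}\Big\}^{2/3}
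+\min\Big\{\frac{T^2}{R^2},\ \Big(\frac{kT^2}{R^2}\Big)^{2/3}\Big\}.
\]
If the adversary can also react to the messages of the current round, the answer
is negative, and $\Omega(T)$ messages are necessary throughout this range.
\end{abstract}

\section{Introduction}

Prediction with expert advice is a basic model of online learning
\cite{freund1997,cesa2006}. In a large service, the predictions are made by many
machines. Each query is routed to one of $k$ workers, which chooses one of $n$
experts and is the only node to observe the losses. The workers can share what
they have seen through a server. If they do so in every round, they can run Hedge
and obtain regret $O(\sqrt{T\ln n})$ after $T$ rounds, at a cost of order $T$
messages. If they never do so, the regret guarantee deteriorates to
$O(\sqrt{kT\ln n})$.

This cost can be reduced by sending fewer messages or by sending shorter ones. The
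first approach was studied by Kanade {\em et al.\/} \cite{kanade2012}. For
$T\ge 2k^{2.3}$ and $\epsilon\in(0,1/5)$, their algorithm DFPL has regret
$O(\ln n\sqrt{k^{5(1+\epsilon)/6}T})$ and sends $O(T/k^{\epsilon})$ messages.
However, it relies on an oblivious adversary, which cannot react to the
communication. They leave it open whether regret $o(\sqrt{kT})$ and communication
$o(T)$ can be achieved together against an adaptive adversary, for which their
lower bound is only about $T/k$ messages. Later work on distributed experts
\cite{jia2024,woodruff2026} considers a different model, in which every loss is
split among the workers and the server predicts. In cooperative online learning
\cite{cesa2020}, the queried agent informs its neighbors in every round. To our
knowledge, the problem of \cite{kanade2012} has remained open.

For the second approach, the standard tool is error-feedback, in which a node
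stores what its compressor discards and adds it to the next message
\cite{seide2014,stich2018,karimireddy2019}. Zheng {\em et al.\/} \cite{zheng2019}
apply a scaled sign compressor with error-feedback on both the workers and the
server (see also \cite{tang2019}). Their analysis rests on two facts. The shared
iterate, once corrected by all the stored errors, follows the uncompressed
recursion, and these errors stay bounded. Regret under compressed messages has
also been studied \cite{hoeven2022,yang2026}, but there the length of the messages
is restricted and their number is not.

In this paper, we use two-way error-feedback to reduce the number of messages. In
\cite{zheng2019}, the error-corrected iterate appears only in the proofs, as its
summands are stored on different nodes. We show that a worker can nevertheless
draw an exact sample from the corresponding Hedge distribution, and in most rounds
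without any communication. The size of the errors then determines the
communication cost and has no effect on the regret. All random choices take effect
in the round in which they are made, so an adaptive adversary cannot exploit them.

We make three contributions: (i) We propose dist-EF-Hedge, which matches the
regret bound of centralized Hedge up to an additive $1$ with
$\tilde{O}((kT)^{2/3})$ messages against an adaptive adversary; (ii) We give a
variant that needs fewer messages when there are few experts and a larger regret
is acceptable; (iii) We prove lower bounds for arbitrary protocols, which match
the upper bounds in $n$, $k$, $T$ and $R$ up to logarithmic factors. We also show
that nothing can be saved if the adversary sees the messages of a round before
fixing its loss. The question of \cite{kanade2012} is thus settled under both
timings of the adversary.

{\bf Notations}. For $v\in\mathbb{R}^n$, $v(a)$ is its $a$th entry, $\min v$ is
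its smallest entry, and $\osc(v)=\max v-\min v$. The operator $\sign$ acts
entrywise, with $\sign(0)=1$. The distribution $p_\eta(v)$ has probabilities
proportional to $e^{-\eta v(a)}$. The indicator vector of a set $B$ is $\one_B$,
and $\one_a=\one_{\{a\}}$. $\TV$ and $\KL$ denote total variation distance and
relative entropy. Throughout, $n\ge2$, $k\le T$ and $H=\ln(8nT^2)$. The symbols
$O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $H$.

\section{Related Work: Distributed Prediction with Expert Advice}
\label{sec:model}

We use the site prediction model of \cite{kanade2012}, and call its sites and
coordinator the workers and the server. Every message passes between the server
and one worker, and arrives without delay. In each round, every node has fresh
private random bits. Round $t$ has four steps.
\begin{enumerate}
\item The adversary chooses a worker $i_t$ and a loss vector $g_t\in[0,1]^n$.
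\item Worker $i_t$ is queried, and the nodes may exchange messages.
\item Worker $i_t$ chooses an expert $a_t$, and then observes $g_t$.
\item The nodes may exchange messages again.
\end{enumerate}
The {\em regret} is $\E[\sum_t g_t(a_t)-\min_a\sum_t g_t(a)]$, and the {\em cost}
is the expected number of messages. Both are taken in the worst case over a class
of adversaries.

\begin{definition}\label{def:adv}
An {\em adaptive} adversary knows the protocol, and chooses $(i_t,g_t)$ after
seeing all messages, choices and random bits of rounds $1,\dots,t-1$. A {\em
rushing} adversary may in addition postpone the choice of $g_t$ until it has seen
the messages of step~2. We write $C^*(R)$ for the infimum of the costs of
protocols with regret at most $R$ against adaptive adversaries.
\end{definition}

Access to the past random bits is part of the model in \cite{kanade2012}. The
order of the loss and the messages within a round is not spelled out in that
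model, and so we treat both possibilities. As in \cite{kanade2012}, our algorithms
know $T$ and put at most $n$ numbers in a message.

Centralized Hedge \cite{freund1997} draws $a_t$ from $p_\eta(\sum_{s<t}g_s)$. Its
analysis uses the potential $\Phi_\eta(v)=-\eta^{-1}\ln\sum_a e^{-\eta v(a)}$. For
all $v,z\in\mathbb{R}^n$,
\begin{equation}\label{eq:hedge}
\langle p_\eta(v),z\rangle\le\Phi_\eta(v+z)-\Phi_\eta(v)+\frac{\eta}{8}\osc(z)^2,
\qquad
\min v-\frac{\ln n}{\eta}\le\Phi_\eta(v)\le\min v,
\end{equation}
where the first inequality is Hoeffding's lemma. Summing over the rounds gives the
regret bound $\ln n/\eta+\eta T/8$. Its minimum $\sqrt{(T/2)\ln n}$ is
asymptotically optimal as $T$ and then $n$ grow \cite{cesa2006}. The {\em full
communication} protocol runs Hedge with three messages per round: a request, the
cumulative loss vector, and the new loss vector.

\section{Distributed Hedge with Two-Way Error-Feedback}

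\subsection{Sampling from the Error-Corrected Iterate}
\label{sec:ef}

Each worker divides its own queries into {\em segments} of length $m$, and pushes
one message per segment. The errors will be proportional to the loss that can
accumulate in a segment. To control this quantity, we let the worker replace each
expert by a local substitute.

\begin{definition}\label{def:guard}
A {\em $\delta$-guard} is a rule that, before each query $t$ of a segment,
computes distributions $y_t,y_t^1,\dots,y_t^n$ on the experts from the earlier
losses of that segment. With $z_t(a)=\langle y_t^a-y_t,g_t\rangle$, it must
satisfy
\[
\Big|\sum_{t\in I}z_t(a)\Big|\le\delta
\qquad\text{and}\qquad
\sum_{t\in I}\langle y^a_t,g_t\rangle\le\sum_{t\in I}g_t(a)+\frac1T
\]
for every loss sequence, every expert $a$ and every prefix $I$ of the segment.
\end{definition}

Note that $\|z_t\|_\infty\le1$ and $\osc(z_t)\le1$. The choice $y_t^a=\one_a$ is
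an $m$-guard. A better one is given in Section~\ref{sec:guard}.

Algorithm~\ref{alg:main} passes the vectors $z_t$ through the two-way scheme of
\cite{zheng2019}. Worker $i$ keeps an error vector $e_i$, the server keeps an
error vector $\te$, and all workers share a vector $x$. As the scaling factors are
fixed in advance, each compressed vector takes $n$ bits.

\begin{algorithm}[ht]
\caption{Distributed Hedge with Error-Feedback (dist-EF-Hedge)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} rate $\eta$; segment length $m$; a $\delta$-guard.
\STATE {\bfseries Initialize:} $x=e_i=0$ on each worker $i$; $\te=0$ on the server
\FOR{$t=1,\dots,T$}
\STATE {\bfseries on the queried worker $i$}
\STATE \qquad draw $a\sim p_\eta(x+\te+\sum_je_j)$ by Algorithm~\ref{alg:veto},
with the bounds in Lemma~\ref{lem:ef}
\STATE \qquad choose $a_t\sim y_t^a$, observe $g_t$, and set $e_i\leftarrow e_i+z_t$
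\STATE \qquad if the segment ends, {\bfseries push} $\Delta=\delta\sign(e_i)$ and
set $e_i\leftarrow e_i-\Delta$
\STATE {\bfseries on the server, when a push $\Delta$ arrives}
\STATE \qquad $\te\leftarrow\te+\Delta$
\STATE \qquad after every $k$th push, {\bfseries broadcast}
$\tDelta=k\delta\sign(\te)$ and set $\te\leftarrow\te-\tDelta$
\STATE {\bfseries on each worker, when a broadcast $\tDelta$ arrives}
\STATE \qquad $x\leftarrow x+\tDelta$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following Lemma is the counterpart of Lemmas~1 and~2 in \cite{zheng2019}.

\begin{lemma}\label{lem:ef}
At the start of round $t$, the error-corrected iterate $\tx_t=x+\te+\sum_je_j$
equals $\sum_{s<t}z_s$. Moreover, $\|e_j\|_\infty\le2\delta$ for all $j$, and
$\|\te\|_\infty\le2k\delta$.
\end{lemma}

Computing $\tx_t$ would take order $k$ messages. Sampling from $p_\eta(\tx_t)$ is
much cheaper, because each error multiplies the weights by a factor close to $1$.
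In Algorithm~\ref{alg:veto}, the worker proposes an expert using $x$, and
occasionally gives another node the chance to veto it. This is a distributed form
of Poisson rejection sampling \cite{beskos2006}. The exponential Bernoulli race of
\cite{dughmi2017} uses the same principle to sample from exponential weights.

\begin{algorithm}[ht]
\caption{Veto Sampling}
\label{alg:veto}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the caller knows $\eta$, $x$ and bounds $b_j$; node $j$
holds $v_j$ with $\|v_j\|_\infty\le b_j$.
\REPEAT
\STATE draw $a\sim p_\eta(x)$
\STATE for each $j$, send node $j$ an independent $\mathrm{Poisson}(2\eta b_j)$
number of probes containing $a$
\STATE node $j$ vetoes each probe independently with probability
$1/2+v_j(a)/(2b_j)$
\UNTIL{no probe is vetoed}
\STATE {\bfseries Output:} $a$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:veto}
Let $b=\sum_jb_j$. The output of Algorithm~\ref{alg:veto} has distribution
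$p_\eta(x+\sum_jv_j)$, and the expected number of messages is at most
$8\eta b\,e^{2\eta b}$.
\end{lemma}

Together, the two Lemmas show that Algorithm~\ref{alg:main} is an exact simulation
of centralized Hedge on the substitutes.

\begin{theorem}\label{thm:main}
Suppose that $8\eta k\delta\le1$. Against adaptive adversaries,
Algorithm~\ref{alg:main} satisfies
\[
\text{regret}\le\frac{\ln n}{\eta}+\frac{\eta T}{8}+1,
\qquad
\text{cost}\le\frac{2T}{m}+87\,\eta k\delta T .
\]
\end{theorem}

The regret bound does not depend on $k$. In the cost, the first term counts the
compressed vectors and the second counts the probes. Longer segments reduce the
former, but increase $\delta$ and hence the latter. With the trivial guard and the
optimal $\eta$, balancing the two gives $\tilde{O}(\sqrt{k}\,T^{3/4})$ messages.

\subsection{Square-Root Guard}
\label{sec:guard}

For random losses, one would expect the sums in a segment to be of order
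$\sqrt m$. In this section, we enforce this for all losses. Let $y_t$ be a local
copy of Hedge, restarted in every segment. No expert can be better than $y_t$ by
more than $\sqrt{mH}$, but an expert can be much worse. We therefore let its
substitute be a mixture
\[
y_t^a=\lambda_t(a)\one_a+(1-\lambda_t(a))\,y_t,
\]
which starts very close to expert $a$ and moves to $y_t$ when $a$ falls behind.
The weight $\lambda_t(a)$ comes from a two-expert algorithm that has almost no
regret to one designated expert. Such algorithms were developed in
\cite{evendar2008,kapralov2011}, and we use the multiplicative update of
\cite{sani2014} with an added stopping rule.

\begin{proposition}\label{prop:guard}
For every $1\le m\le T$, there is a $3\sqrt{mH}$-guard. It uses $O(n)$ arithmetic
operations per query.
\end{proposition}

Substituting this into Theorem~\ref{thm:main} gives the following Corollary.

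\begin{corollary}\label{cor:main}
For $\sqrt{(T/2)\ln n}+1\le R\le T$, we have
$C^*(R)=O\big(HT\min\{1,k/R\}^{2/3}\big)$.
\end{corollary}

Thus, up to logarithmic factors, regret $o(\sqrt{kT})$ and cost $o(T)$ are
compatible whenever $1\ll k\ll T$. The centralized regret can be obtained at cost
$o(T)$ when $T\gg k^2$. Table~\ref{tbl:cost} compares this with the earlier
protocols.

\begin{table}[ht]
\centering
\caption{Regret and communication costs in the site prediction model.}
\label{tbl:cost}
\vskip .1in
\begin{tabular}{c|c|c|c}
\hline
algorithm & adversary & regret & \#messages\\
\hline
full communication & adaptive & $\sqrt{(T/2)\ln n}$ & $O(T)$\\
no communication & adaptive & $O(\sqrt{kT\ln n})$ & $0$\\
DFPL \cite{kanade2012} & oblivious & $O(\ln n\sqrt{k^{5(1+\epsilon)/6}T})$
 & $O(T/k^\epsilon)$\\
Corollary~\ref{cor:main} & adaptive & $\sqrt{(T/2)\ln n}+1$ & $O(H(kT)^{2/3})$\\
\hline
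\end{tabular}
\end{table}

\subsection{Few Experts}
\label{sec:few}

When $n$ is small and $R$ is well above $\sqrt T$, both directions can be made
cheaper. Define
\[
\CD=T\min\Big\{1,\frac kR,\sqrt{\frac{nk}{T}}\Big\}^{2/3},
\qquad
\CU=\min\big\{N,(kN)^{2/3}\big\},
\qquad\text{where } N=\frac{T^2}{R^2}.
\]
On the workers, each push is sent only with probability $\pi$, as in
label-efficient prediction \cite{cesa2005}. The server broadcasts only when its
error exceeds a threshold.

The adversary can force frequent broadcasts by making some expert oscillate.
However, a learner that tracks the best sequence of experts \cite{herbster1998}
then does much better than every fixed expert. We follow such a learner with a
small probability $q$, and its gain pays for doubling the threshold. The idea of
paying for stale information with the gain of a faster learner also appears in
DFPL \cite{kanade2012}.

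The procedure is shown in Algorithm~\ref{alg:few}. It uses the guard in
Proposition~\ref{prop:guard}, so $\delta=3\sqrt{mH}$, and has two settings:
\begin{itemize}
\item If $N\ge k^2$, then $m=\lfloor(N/k^2)^{1/3}\rfloor$,
$\mathcal{C}(e)=\delta\sign(e)$ and $\varepsilon=2k\delta$.
\item If $N<k^2$, then $m=1$, $\mathcal{C}(e)=e$ and $\varepsilon=0$.
\end{itemize}
In both cases, $\|e_j\|_\infty\le\varepsilon/k$ between rounds. The other
parameters are
\begin{equation}\label{eq:params}
\Lambda_0=\frac{R}{12H},\qquad
\pi=\frac{20TH}{\Lambda_0^2},\qquad
q=\max\Big\{\Big(\frac{nk}{T}\Big)^{1/3},\frac{16H\varepsilon}{\Lambda_0}\Big\},\qquad
W=\Big\lceil\frac{16H}{q^2}\Big\rceil .
\end{equation}
If $q>1$, full communication is used instead.

\begin{algorithm}[ht]
\caption{dist-EF-Hedge for Few Experts}
\label{alg:few}
\begin{algorithmic}[1]
\STATE {\bfseries Initialize:} $\Lambda=\Lambda_0$; $x=0$; $e_i=0$ on each worker
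$i$; $Y=U=0$ on the server
\STATE {\bfseries Notation:} $\eta=1/\Lambda$, $\theta=q\Lambda$,
$\eta'=16H/\theta$, $\bY(a)=\min\{Y(a)-\min Y,H\Lambda\}$, $\te=\bY-x$
\FOR{$t=1,\dots,T$}
\STATE {\bfseries on the queried worker $i$}
\STATE \qquad with probability $1-q$, draw $a\sim p_\eta(x+\te+\sum_je_j)$ by
Algorithm~\ref{alg:veto}
\STATE \qquad otherwise, ask the server to draw $a\sim p_{\eta'}(U+\sum_je_j)$ by
Algorithm~\ref{alg:veto}
\STATE \qquad choose $a_t\sim y_t^a$, observe $g_t$, and set $e_i\leftarrow e_i+z_t$
\STATE \qquad if the segment ends, set $\Delta=\mathcal{C}(e_i)$,
$e_i\leftarrow e_i-\Delta$, and {\bfseries push} $\Delta$ with probability $\pi$
\STATE {\bfseries on the server, when a push $\Delta$ arrives}
\STATE \qquad add $\Delta/\pi$ to $Y$ and $U$, then cap the entries of $U$ at
$\min U+\theta/16$
\STATE \qquad if $\|\te\|_\infty>\theta$, set $x\leftarrow\bY$ and {\bfseries broadcast} $x$
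\STATE {\bfseries on all nodes, after every $nW$ broadcasts}
\STATE \qquad double $\Lambda$, and reset $x$, $Y$ and $U$ to $0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
Suppose that $54\sqrt{TH^3}\le R\le T$. Against adaptive adversaries, the above
protocol has regret at most $R$ and cost
$O\big(H^3\big[(nk)^{1/3}T^{2/3}+\CU\big]\big)$.
\end{theorem}

\section{Lower Bounds}

In this section, protocols are given more power than our algorithms use. Messages
may have any length, all nodes know $t$, and any node may send a message without
being asked. In particular, silence can carry information. We have not tried to
optimize the constants.

\begin{theorem}\label{thm:lower}
Suppose that $\sqrt T\le R\le2^{-31}\sqrt{kT}$. Then:
(a) $C^*(R)=\Omega(\CD)$;
(b) $C^*(R)=\Omega(\CU)$;
(c) against rushing adversaries, every protocol with regret at most $R$ has cost
at least $T/64$.
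\end{theorem}

In all three parts, the adversary repeatedly picks a secret expert and adds a
small drift to its losses, hidden by noise. It suspends the drift whenever the
queried worker is already avoiding that expert. The protocol must then either
spread the secret, or gain a small amount from many messages sent just before a
choice. Part (a) measures the cost of informing the workers, and part (b) the cost
of learning the secret from them. Combining the bounds gives the optimal
trade-off.

\begin{corollary}\label{cor:tight}
For $\sqrt{(T/2)\ln n}+1\le R\le2^{-32}\sqrt{kT}$,
\[
\Omega(\CD+\CU)\ \le\ C^*(R)\ \le\ O\big(H^4(\CD+\CU)\big).
\]
\end{corollary}

At the smallest $R$, the optimal cost is $\tilde\Theta(\min\{T,(kT)^{2/3}\})$,
even with two experts. When $n\ge k$, it is
$\tilde\Theta(T\min\{1,k/R\}^{2/3})$ over the whole range, so
Corollary~\ref{cor:main} cannot be improved. Moreover, the cost does not decrease
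gradually to zero. It is still $\Omega(k^{1/3}T^{2/3})$ when $R$ is a small
multiple of $\sqrt{kT}$, whereas regret $O(\sqrt{kT\ln n})$ needs no messages.

In comparison, Theorem~3 of \cite{kanade2012} states that regret $o(\sqrt{kT})$
requires $(1-o(1))T/k$ messages. Corollary~\ref{cor:main} goes below this when
$T\gg k^5H^3$. Their bound must therefore be read as a statement about adversaries
that react to all messages sent before the choice. For those,
Theorem~\ref{thm:lower}(c) improves it by a factor of order $k$, and shows that
full communication is optimal up to a constant.

\section{Conclusion}

We determined how many messages distributed prediction with expert advice requires
against an adaptive adversary. Two-way error-feedback keeps the exact Hedge
iterate in the system as a sum of bounded vectors, and veto sampling lets a worker
use it without collecting them. Against a rushing adversary, no such saving is
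possible. The bounds leave a polylogarithmic gap in the cost, and a factor of
order $\sqrt{\ln n}$ in the regret at which communication becomes unnecessary. The
lower bounds use the adversary's access to past random bits, and we make no claim
about nodes that share secret randomness.

\newpage
\appendix

\section{Proof of Lemmas~\ref{lem:ef} and~\ref{lem:veto}}

\begin{proof}[Proof of Lemma~\ref{lem:ef}]
A push moves $\Delta$ from $e_i$ to $\te$, and a broadcast moves $\tDelta$ from
$\te$ to $x$. Neither changes the sum, so $\tx_{t+1}=\tx_t+z_t$.

For the bounds, note that $|u|\le2s$ implies $|u-s\sign(u)|\le s$. If
$\|e_j\|_\infty\le\delta$ at the start of a segment, Definition~\ref{def:guard}
gives $\|e_j\|_\infty\le2\delta$ during the segment. Hence
$\|e_j\|_\infty\le\delta$ again after the push. Between two broadcasts, the server
receives $k$ vectors of norm $\delta$, so the same induction applies to $\te$ with
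$s=k\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:veto}]
Given the proposal $a$, the numbers of vetoes by the different nodes are
independent Poisson variables with means $\eta(b_j+v_j(a))$. The proposal is thus
accepted with probability
\[
\exp\Big(-\eta b-\eta\sum_jv_j(a)\Big)\ \ge\ e^{-2\eta b}.
\]
Multiplying the left-hand side by the proposal weight $e^{-\eta x(a)}$ gives the
stated distribution. A trial has $2\eta b$ probes in expectation. Each probe and
its answer take at most four messages, including relays by the server. The trials
are i.i.d., and their expected number is at most $e^{2\eta b}$. The cost follows
from Wald's identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $p_t$ be the distribution of the index $a$ drawn in round $t$, given the past.
The adversary fixes $(i_t,g_t)$ before the bits of round $t$ are drawn. Hence the
conditional expectation of $g_t(a_t)$ is
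$\langle y_t,g_t\rangle+\langle p_t,z_t\rangle$. There are at most $T$ segments,
including unfinished ones, so Definition~\ref{def:guard} gives
$\sum_t(\langle y_t,g_t\rangle+z_t(a))\le\sum_tg_t(a)+1$ for all $a$ in every
execution. Therefore
\begin{equation}\label{eq:reduction}
\text{regret}\le1+\E\Big[\sum_t\langle p_t,z_t\rangle-\min_a\sum_tz_t(a)\Big].
\end{equation}
By Lemmas~\ref{lem:ef} and~\ref{lem:veto}, $p_t=p_\eta(\sum_{s<t}z_s)$. By
(\ref{eq:hedge}) and $\osc(z_t)\le1$, the expression in brackets is always at most
$\ln n/\eta+\eta T/8$.

There are at most $T/m$ pushes, and at most $T/(km)$ broadcasts of $k$ messages
each. Lemma~\ref{lem:veto} applies with $b=4k\delta$, so that $2\eta b\le1$. The
probes thus cost at most $32e\,\eta k\delta\le87\eta k\delta$ per round.
\end{proof}

\section{Proof of Proposition~\ref{prop:guard}}

\begin{proof}
Number the queries of the segment $s=1,\dots,m$. Let
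$y_s=p_\nu(\sum_{s'<s}g_{s'})$ with $\nu=\sqrt{8\ln n/m}$. Fix an expert $a$, and
let $f_s=g_s(a)-\langle y_s,g_s\rangle\in[-1,1]$ and $u_s=f_1+\dots+f_s$. By
(\ref{eq:hedge}),
\begin{equation}\label{eq:local}
u_s\ge-\sqrt{(m/2)\ln n}\ge-\sqrt{mH}\qquad\text{for all }s\le m.
\end{equation}
Let $\kappa=\min\{1/2,\sqrt{H/m}\}$, $w_0=\kappa/T$ and $v_0=0$. Define
\[
\lambda_s=\begin{cases}1/(1+w_{s-1})&\text{if }v_{s-1}>-\sqrt{mH},\\
0&\text{otherwise},\end{cases}
\qquad w_s=w_{s-1}(1+\kappa f_s),\qquad v_s=v_{s-1}+\lambda_sf_s,
\]
and $y_s^a=\lambda_s\one_a+(1-\lambda_s)y_s$. Then $z_s(a)=\lambda_sf_s$. We have
to show that $|v_s|\le3\sqrt{mH}$ and $v_s\le u_s+1/T$.

Once $v_s\le-\sqrt{mH}$, it never changes again. Thus
$v_s\ge-\sqrt{mH}-1\ge-3\sqrt{mH}$ for all $s$. From that time on, $v_s$ is
negative, and $v_s\le u_s$ by (\ref{eq:local}).

It remains to consider $s$ with $\lambda_1,\dots,\lambda_s>0$. In these steps,
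$1+w_s=(1+w_{s-1})(1+\kappa(1-\lambda_s)f_s)$. Taking logarithms, summing, and
using $\ln(1+u)\le u$, we get $\ln(1+w_s)\le w_0+\kappa(u_s-v_s)$. That is,
\begin{equation}\label{eq:prod}
v_s\le u_s+\frac1T-\frac{\ln(1+w_s)}{\kappa}.
\end{equation}
In particular, $v_s\le u_s+1/T$. As $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we also
have $\ln w_s\ge\ln w_0+\kappa u_s-\kappa^2m$. Moreover,
$1/w_0\le2T^{3/2}\le e^H$. Substituting into (\ref{eq:prod}) gives
$v_s\le1+H/\kappa+\kappa m$. If $m\ge4H$, this is $1+2\sqrt{mH}\le3\sqrt{mH}$. If
$m<4H$, then $v_s\le m\le2\sqrt{mH}$ directly.

The guard stores $y_s$ and three scalars for each expert, and so takes $O(n)$
operations per query.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Let $\eta=2\ln n/(R-1)$. As $(R-1)^2\ge(T/2)\ln n$, we have
$\ln n/\eta+\eta T/8+1\le R$. Let $\zeta=24\eta k\sqrt H$, so that $\zeta\ge1/T$
and $\zeta=O(H^{3/2}k/R)$. If $\zeta>1$, use full communication, which costs $3T$.
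Otherwise, take $m=\lfloor\zeta^{-2/3}\rfloor\in[1,T]$ and $\delta=3\sqrt{mH}$.
Then $8\eta k\delta=\zeta\sqrt m\le\zeta^{2/3}\le1$, and Theorem~\ref{thm:main}
bounds the cost by $(4+11)\zeta^{2/3}T$. In both cases, the cost is at most
$15T\min\{1,\zeta\}^{2/3}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:few}}

The assumption on $R$ gives $\pi=2880TH^3/R^2\le1$. When $N\ge k^2$, we have
$16H\varepsilon T/\Lambda_0=O(H^{5/2}k\sqrt{mN})$ and $k\sqrt{mN}\le(kN)^{2/3}$.
Hence, in both settings,
\begin{equation}\label{eq:q}
qT=O\big((nk)^{1/3}T^{2/3}+H^3\CU\big),\qquad
\frac{\pi T}{m}=O\Big(\frac{H^3N}{m}\Big)=O(H^3\CU).
\end{equation}
If $q>1$, full communication costs $3T\le3qT$, and we are done. Assume that
$q\le1$.

Call a maximal run of rounds with the same $\Lambda$ an {\em epoch}. An epoch is
{\em complete} if it contains $nW$ broadcasts. Let $\be=\sum_je_j$. Between
rounds, (\ref{eq:params}) and $\Lambda\ge\Lambda_0$ give
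\begin{equation}\label{eq:inv}
\|\te\|_\infty\le\theta,\qquad
\|\be\|_\infty\le\varepsilon\le\frac{\theta}{16H}=\frac1{\eta'}\le\frac1\eta .
\end{equation}
Algorithm~\ref{alg:veto} is called with the bound $\theta$ for $\te$, and
$\varepsilon/k$ for each $e_j$.

Before any reset, round $t$ adds $\hz_t=z_t+\xi_t$ to $Y+\be$. Here $\xi_t=0$
unless a segment ends. In that case $\xi_t=(\chi_t/\pi-1)\Delta$, where $\chi_t$
indicates whether the push is sent. Given everything before this coin is tossed,
$\xi_t$ has mean zero and $\|\xi_t\|_\infty^2$ has mean at most $\delta^2/\pi$. As
at most $T/m$ segments end,
\begin{equation}\label{eq:var}
\E\sum_t\|\xi_t\|_\infty^2\le\frac{9TH}{\pi}\le\Lambda_0^2,\qquad
\E\sum_t\|\hz_t\|_\infty^2\le2T+\frac{18TH}{\pi}\le\Lambda_0^2 .
\end{equation}
Let $p^*_t=(1-q)\,p_\eta(Y+\be)+q\,p_{\eta'}(U+\be)$, evaluated at the start of
round $t$. We first bound its loss in one epoch.

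\begin{lemma}\label{lem:epoch}
For an epoch $I$ with scale $\Lambda$, let $V_I=\sum_{t\in I}\|\hz_t\|_\infty^2$.
In every execution,
\[
\sum_{t\in I}\langle p^*_t,\hz_t\rangle-\min_a\sum_{t\in I}\hz_t(a)
\le\frac{17H}{2\Lambda_0}V_I+
\begin{cases}-2H\Lambda&\text{if $I$ is complete},\\
H\Lambda&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\tau=|I|$, and let a subscript $s\in\{0,\dots,\tau\}$ denote the value after
$s$ rounds of the epoch, before any reset. As
$\sum_{t\in I}\hz_t=Y_\tau+\be_\tau-\be_0$,
\begin{equation}\label{eq:minY}
\min Y_\tau\le\min_a\sum_{t\in I}\hz_t(a)+2\varepsilon .
\end{equation}
By (\ref{eq:hedge}), the total loss of $p_\eta(Y+\be)$ on the vectors $\hz_t$ is
at most
\begin{equation}\label{eq:slow}
\min Y_\tau+2\varepsilon+\Lambda\ln n+\eta V_I/2 .
\end{equation}
By (\ref{eq:inv}) and $\eta'\theta/16=H$, capping $U$ multiplies
$\sum_ae^{-\eta'(U+\be)(a)}$ by at most $1+ne^{2-H}\le1+T^{-2}$. All the caps
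together thus lower $\Phi_{\eta'}(U+\be)$ by at most $1/\eta'$. Since
$(\ln n+1)/\eta'\le\theta/16$, the total loss of $p_{\eta'}(U+\be)$ is at most
\begin{equation}\label{eq:fast}
\min U_\tau+2\varepsilon+\theta/16+\eta'V_I/2 .
\end{equation}
We average (\ref{eq:slow}) and (\ref{eq:fast}) with weights $1-q$ and $q$, and
apply (\ref{eq:minY}). Using $4\varepsilon+\theta/16+\Lambda\ln n\le H\Lambda$ and
$\eta+q\eta'\le17H/\Lambda_0$, the left-hand side in the Lemma is at most
\begin{equation}\label{eq:mix}
\frac{17H}{2\Lambda_0}V_I+H\Lambda+q(\min U_\tau-\min Y_\tau).
\end{equation}
As $U\le Y$ entrywise, this proves the second case.

For the first case, take $s<s'$. We have
$U_{s'}(a)\le\min U_s+\theta/16+Y_{s'}(a)-Y_s(a)$ for all $a$. With
$F_s=Y_s-(\min Y_s)\one$ and $\psi_s=\min U_s-\min Y_s$, this gives
\[
\psi_{s'}-\psi_s\le\theta/16-\max_a\,(F_s(a)-F_{s'}(a)).
\]
The maximum is nonnegative, as $F_s\ge0$ and $F_{s'}$ has a zero entry. The map
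$u\mapsto\min\{u,H\Lambda\}$ is nondecreasing and $1$-Lipschitz. Hence, for every
$a$,
\begin{equation}\label{eq:profit}
\psi_{s'}-\psi_s\le\theta/16-\max\{0,\ \bY_s(a)-\bY_{s'}(a)\}.
\end{equation}
At each broadcast, some entry of $\bY$ has changed by more than $\theta$ since the
previous broadcast or the start of the epoch. In a complete epoch, one expert $a$
accounts for at least $W$ broadcasts. The endpoints of $W$ of the corresponding
intervals divide $[0,\tau]$ into at most $2W+1\le3W$ intervals. Over this
partition, the absolute changes of $\bY(a)$ add up to at least $W\theta$, while
its net change is at most $H\Lambda$. Its decreases therefore add up to at least
$(W\theta-H\Lambda)/2$. Summing (\ref{eq:profit}) from $\psi_0=0$,
\[
\psi_\tau\le\frac{3W\theta}{16}-\frac{W\theta-H\Lambda}{2}
\le-\frac{W\theta}{4}+\frac{H\Lambda}{2}.
\]
As $qW\theta/4\ge4H\Lambda$, we obtain $q\psi_\tau\le-3H\Lambda$. Substituting
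into (\ref{eq:mix}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We first bound the regret. The algorithm samples from $p_\eta(\bY+\be)$ in place
of $p_\eta(Y+\be)$. Passing from $Y-(\min Y)\one$ to $\bY$ only increases the
weights. By (\ref{eq:inv}), the total increase is at most a fraction
$ne^{2-H}\le T^{-2}$ of their sum. The actual distribution $p_t$ thus satisfies
$\TV(p_t,p_t^*)\le T^{-2}$. By (\ref{eq:reduction}) and
$\E\langle p^*_t,\xi_t\rangle=0$,
\[
\text{regret}\le2+\E\Big[\sum_t\langle p^*_t,\hz_t\rangle-\min_a\sum_t\hz_t(a)\Big]
+\E\max_a\sum_t\xi_t(a).
\]
Sum Lemma~\ref{lem:epoch} over the epochs. The sum of the minima is at most the
minimum of the sums. All epochs but the last are complete, and the scale doubles
each time, so the terms $-2H\Lambda$ and $H\Lambda$ add up to at most
$H\Lambda_0$. With (\ref{eq:var}), the first expectation is at most
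$9.5H\Lambda_0$. For the second, apply (\ref{eq:hedge}) with rate $1/\Lambda_0$ to
the martingale differences $-\xi_t$ and take expectations. This gives
$\E\max_a\sum_t\xi_t(a)\le\Lambda_0\ln n+\Lambda_0/2\le H\Lambda_0$. The regret is
thus at most $2+10.5H\Lambda_0\le12H\Lambda_0=R$.

Next, we bound the cost. By Lemma~\ref{lem:veto} and (\ref{eq:inv}), a draw by the
worker costs $O(q)$ and a draw by the server costs $O(1)$. Sampling therefore
costs $O(qT)$ in total, and the pushes cost at most $\pi T/m$. The entries of
$\bY$ and $x$ lie in $[0,2T\delta/\pi]$, so no broadcast occurs once
$q\Lambda\ge2T\delta/\pi$. As $q,\pi\ge1/T$ and $\Lambda_0\ge1$, there are $O(H)$
epochs. The broadcasts thus cost
$O(HknW)=O(H^2nk/q^2)=O(H^2(nk)^{1/3}T^{2/3})$. The result follows from
(\ref{eq:q}).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We formalize each exchange in steps~2 and~4 as a sequence of {\em turns}, which
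visits the $2k$ directed links cyclically. In a turn, the sender either sends a
message or stays silent. Everything a node does is determined by its {\em local
history}. This consists of the time, its own random bits, its queries and losses,
and the messages it has received. We may always increase $R$. We may also decrease
$k$ by never querying some of the workers, which remain in the system.

\subsection{The Adversary}

The construction has an integer parameter $2\le r\le n$, an integer parameter
$m\ge1$, and an amplitude $\beta\le1/8$. They will satisfy
\begin{equation}\label{eq:cond}
\beta km\le128R,\qquad\beta^2kmT\ge2^{22}rR^2 .
\end{equation}
These conditions imply $km\le T$. Let $\eta=1/(256R)$. Experts $r+1,\dots,n$ copy
expert $1$, and so we work in $\mathbb{R}^r$.

The first $Kkm$ rounds form $K=\lfloor T/(km)\rfloor\ge T/(2km)$ {\em stages}. In
each stage, workers $1,\dots,k$ are queried in this order, $m$ times each. In
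round $t$, the adversary chooses a drift $d_t$ whose entries sum to zero. It draws
the losses $g_t(a)\in\{0,1\}$ independently with means $1/2+d_t(a)$. The drift is
zero after the last stage.

Let $D_b$ be the total drift before stage $b$, and define
\[
G_b=D_{b+1}-D_b,\qquad
A_b=\Big\{a:|D_b(a)|\le\frac1{2\eta}\Big\},\qquad
h_b=\frac{\one-\eta D_b}{r}.
\]
Stage $b$ is {\em live} if $|A_b|>r/2$. Otherwise, all its drifts are zero, and so
no later stage is live either.

At the start of a live stage, the adversary draws a secret $J$ uniformly from
$A_b$. In round $t$, it computes a distribution $\hp_t$, which is its forecast of
$a_t$. Let $B_t$ consist of the $\lfloor|A_b|/2\rfloor$ experts in $A_b$ with the
smallest values of $\hp_t(a)-h_b(a)$, with ties broken by index. Note that
$|B_t|\ge r/6$. The round may be declared {\em active} only if $J\notin B_t$. The
drift is
\[
d_t=\beta\Big(\one_J-\frac{\one_{B_t}}{|B_t|}\Big)
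\]
in an active round, and zero otherwise. By the choice of $B_t$,
\begin{equation}\label{eq:neutral}
\langle\hp_t-h_b,d_t\rangle\ge0 .
\end{equation}
A stage changes only the entries in $A_b$, each by at most
$\beta km\le1/(2\eta)$. Hence $\|D_b\|_\infty\le1/\eta$, and $h_b$ is a
distribution with entries at most $2/r$.

The forecast and the active rounds will be specified separately for each part of
the Theorem. The following Lemma is common to all of them.

\begin{lemma}\label{lem:frame}
Fix a protocol, and let $C$ be its expected number of messages against this
adversary. Let $C_b$ be the expected number of messages in stage $b$, given the
history before the stage. Suppose that (\ref{eq:cond}) holds, and that for some
$\gamma\ge0$ and $\Gamma>0$:
\begin{itemize}
\item[(i)] $\E\sum_b\sum_{t\in\text{stage }b}(d_t(a_t)-\langle h_b,d_t\rangle)\ge-\gamma C$;
\item[(ii)] given the history before a live stage $b$, its expected number of
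active rounds is at least $km(1/8-C_b/\Gamma)$.
\end{itemize}
If the regret is at most $R$, then $C\ge\min\{T\Gamma/(64km),\ 2R/\gamma\}$, where
$2R/0=\infty$.
\end{lemma}

\begin{proof}
Assume that $C<T\Gamma/(64km)$, so that $C\le K\Gamma/32$. Write $D=D_{K+1}$,
$h=h_{K+1}$ and $\sum_tg_t=(T/2)\one+D+\Xi$. Here $\Xi$ is a sum of martingale
differences, with $\E\Xi=0$ and $\E\|\Xi\|_2^2\le rT/4$. As $h$ is a distribution
and $\langle\one,D\rangle=0$,
\[
\E\min_a\sum_tg_t(a)
\le\frac T2-\frac\eta r\E\|D\|_2^2-\frac\eta r\E\langle D,\Xi\rangle
\le\frac T2-\frac{3\eta}{4r}\E\|D\|_2^2+\frac{\eta T}{4},
\]
where we used $-\langle D,\Xi\rangle\le\|D\|_2^2/4+\|\Xi\|_2^2$. The choice $a_t$
is made without seeing the noise in $g_t$, so $\E g_t(a_t)=1/2+\E d_t(a_t)$. Also,
\[
\sum_b\langle h_b,G_b\rangle=-\frac\eta r\sum_b\langle D_b,G_b\rangle
=\frac{\eta}{2r}\Big(\sum_b\|G_b\|_2^2-\|D\|_2^2\Big).
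\]
Combining these with (i), and using $\eta T/4\le R$, we obtain
\begin{equation}\label{eq:reglow}
\text{regret}\ge\frac{\eta}{2r}\E\sum_b\|G_b\|_2^2+\frac{\eta}{4r}\E\|D\|_2^2
-R-\gamma C .
\end{equation}
If some stage is not live, then $\|D\|_2^2\ge r/(8\eta^2)$. If this has
probability at least $1/2$, the second term in (\ref{eq:reglow}) is at least
$1/(64\eta)=4R$.

Otherwise, the expected number of live stages is at least $K/2$. By (ii), the
expected number of active rounds is at least $km(K/16-C/\Gamma)\ge Kkm/32$. In a
live stage, $G_b(J)$ is $\beta$ times the number of active rounds. By the
Cauchy--Schwarz inequality,
\[
\E\sum_b\|G_b\|_2^2\ge K\Big(\frac{\beta km}{32}\Big)^2
\ge\frac{\beta^2kmT}{2^{11}}\ge2^{11}rR^2 ,
\]
and so the first term in (\ref{eq:reglow}) is at least $4R$. In both cases,
$R\ge3R-\gamma C$.
\end{proof}

\subsection{Proof of Parts (a) and (c)}

Let $\beta=1/(8\sqrt m)$. Consider what worker $i_t$ would do in round $t$ if it
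received nothing in step~2. Let $\hp_t$ be the distribution of its choice in this
situation, conditioned on its sending nothing in step~2. If this event has
probability zero, let $\hp_t$ be uniform. Then $\hp_t$ depends only on the
worker's local history, which the adversary knows. A round of a live stage is
active exactly when $J\notin B_t$.

{\bf Condition (i)}. Fix the history before round $t$ and the secret, so that
$d_t$ is fixed. Worker $i_t$ takes part in no message in step~2 exactly when two
events occur. First, it sends nothing if it receives nothing. Second, the other
nodes send it nothing if they receive nothing from it. These events depend on
disjoint sets of fresh bits, and so $a_t$ has distribution $\hp_t$ given both. By
(\ref{eq:neutral}), this case makes a nonnegative contribution to (i). In the
remaining case, at least one message is sent, and
\[
d_t(a_t)-\langle h_b,d_t\rangle\ge-\frac{\beta}{|B_t|}-\beta h_b(J)\ge-\frac{8\beta}{r}.
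\]
Thus (i) holds with $\gamma=8\beta/r=1/(r\sqrt m)$.

{\bf Condition (ii)}. Fix the history before a live stage, and a worker $i$.
Define an isolated copy of this worker, which starts from the same local history
and uses the same bits, but receives no messages during the stage. Its losses are
generated by the adversary's rule, applied to the copy's own local history. If the
copy ever tries to send a message, we take all its later forecasts to be uniform.
Use the same secret and the same underlying uniform variables to draw the losses
of the worker and of the copy. Then the two have the same active rounds whenever
worker $i$ takes part in no message during the stage.

Compare the copy with a second copy whose drifts are all zero. The sets $B_t$ of
the second copy are independent of $J$, so $J\notin B_t$ with probability at least
$1/2$. The relative entropy of a Bernoulli variable with mean $1/2+u$ from a fair
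one is at most $4u^2$, and $\|d_t\|_2^2\le2\beta^2$. By the chain rule, given $J$,
the relative entropy between the histories of the two copies is at most
$8m\beta^2=1/8$. By Pinsker's inequality, their total variation distance is at
most $1/4$. Each of the $m$ rounds of the first copy is therefore active with
probability at least $1/4$.

Each message involves only one worker. Hence the stage has at least $km/4-mC_b$
active rounds in expectation, and (ii) holds with $\Gamma=k$.

{\bf Parameters for part (a)}. Replace $R$ by $\max\{R,2^{-31}\sqrt{kT/n}\}$. It
now suffices to prove a bound of $\Omega(T\min\{1,k/R\}^{2/3})$, and we have
$n\ge2^{-62}kT/R^2$. Next, replace $k$ by $\min\{k,\lfloor R\rfloor\}$. This
changes $\min\{1,k/R\}$ by a factor of at most $2$, and preserves the bound on
$n$. As $R\le2^{-31}T$, we now have
\begin{equation}\label{eq:reduced}
k\le R,\qquad kT\ge2^{30}R^2 .
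\end{equation}
Let $r=\min\{n,\lfloor kT/(2^{28}R^2)\rfloor\}$ and $m=\lceil(R/k)^{2/3}\rceil$.
Then $r\ge2$ and $r=\Omega(kT/R^2)$. Condition (\ref{eq:cond}) holds because
$\beta km=k\sqrt m/8\le R$ and $\beta^2km=k/64$. By Lemma~\ref{lem:frame},
\[
C\ge\min\Big\{\frac{T}{64m},\ 2Rr\sqrt m\Big\}=\Omega\big(T(k/R)^{2/3}\big).
\]

{\bf Part (c)}. Replace $k$ by $\min\{k,\lfloor R\rfloor\}$, so that
(\ref{eq:reduced}) holds. Take $r=2$ and $m=1$, which satisfy (\ref{eq:cond}). The
rushing adversary follows the above rule, except that the round is not active if
worker $i_t$ takes part in a message in step~2. Then (i) holds with $\gamma=0$.
The proofs of (ii) and of Lemma~\ref{lem:frame} are unchanged, and so $C\ge T/64$.
\qed

\subsection{Proof of Part (b)}

Let $r=2$ and $\beta=\rho/\sqrt m$, where $\rho\le2^{-13}$ will be chosen below.
Fix the history before a live stage, so that $J$ is uniform on $\{1,2\}$. All
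probabilities below are conditional on this history.

Let $\Pi$ be the record of the turns of the stage so far, including silent turns
and the contents of all messages. Let $O_t$ consist of this record before round
$t$, together with the losses that worker $i_t$ has seen so far in the stage. The
forecast $\hp_t$ is the conditional distribution of $a_t$ given $O_t$, with $J$
averaged out. This is well defined by induction on $t$, as the joint law of
$(O_t,a_t)$ depends only on the adversary's rule in earlier rounds.

For each worker $j$, define the log-likelihood ratio
\[
\ell_j=\sum_s\ln\frac{\Pr(g_s\mid J=1,O_s)}{\Pr(g_s\mid J=2,O_s)},
\]
where the sum is over the losses it has seen so far in the stage. Round $t$ is
active exactly when $J\notin B_t$ and $|\ell_{i_t}|\le21\rho$. Thus $d_t$ is a
function of $(J,O_t)$.

Given $O_s$, the two laws of $g_s$ are either equal, or one is uniform and the
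other has means $1/2+\beta$ and $1/2-\beta$. Each increment of $\ell_j$ is
therefore at most $2|\ln(1-2\beta)|\le5\beta$ in absolute value, and the relative
entropy in either direction is at most $8\beta^2$. As $\ell_j$ stops changing once
$|\ell_j|>21\rho$, we always have $|\ell_j|\le26\rho$. Given $J$, the absolute
conditional means of its increments add up to at most $8\rho^2\le\rho$, and their
conditional variances to at most $25\rho^2$. By Doob's maximal inequality,
\begin{equation}\label{eq:armed}
\Pr(|\ell_j|\text{ ever exceeds }21\rho)\le\frac{25\rho^2}{(20\rho)^2}=\frac1{16}.
\end{equation}

The next Lemma shows that a turn reveals little about $J$ unless a message is
likely. It combines the product structure of protocols \cite{baryossef2004} with a
bounded likelihood ratio, as in lower bounds for distributed estimation
\cite{zhang2013}.

\begin{lemma}\label{lem:turn}
Let $\alpha=104\rho$, and fix a worker $i$. At any point of the stage, condition
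on $\Pi$ and on the losses seen by worker $i$. Let $Q_1$ and $Q_2$ be the laws of
the next turn given $J=1$ and $J=2$, and let $s_1$ and $s_2$ be their
probabilities of a message. Then
\[
\TV(Q_1,Q_2)\le\alpha\min\{s_1,s_2\},\qquad
\KL(Q_1\|Q_2)\le2\alpha^2s_1 .
\]
If instead worker $i$ is about to choose an expert, the law of its choice does not
depend on $J$.
\end{lemma}

\begin{proof}
Call a node's bits and losses in the stage its {\em data}. We claim that, given
$(J,\Pi)$, the data of the different nodes are independent. Moreover, the law of
the server's data does not depend on $J$, and the law of worker $j$'s data under
$J=1$ has a density proportional to $e^{\ell_j}$ with respect to its law under
$J=2$.

This follows by induction over the events of the stage. Fresh bits are independent
of everything else. Given $\Pi$, a turn is a function of the sender's data, so
observing it conditions only that factor, in the same way for both values of $J$.
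A new loss of worker $j$ has a law that depends only on $J$, $\Pi$ and the earlier
losses of that worker. It extends only that factor, and multiplies the density by
the exponential of the increment of $\ell_j$.

Given $\Pi$, the value $\ell_i$ depends only on the losses of worker $i$. After
conditioning on these, the law of its data no longer depends on $J$. This proves
the last statement, and shows that $Q_1=Q_2$ if the sender is worker $i$ or the
server.

For any other sender, $|\ell_j|\le26\rho$ puts the density in
$[e^{-52\rho},e^{52\rho}]$, and the same then holds for $dQ_1/dQ_2$. As
$e^{52\rho}-1\le\alpha$, every event $S$ satisfies
$|Q_1(S)-Q_2(S)|\le\alpha\min\{Q_1(S),Q_2(S)\}$. Either $S$ or its complement
excludes silence, which gives the first bound. Finally,
\[
\KL(Q_1\|Q_2)\le\int\Big(\frac{dQ_1}{dQ_2}-1\Big)^2dQ_2
\le2\alpha\TV(Q_1,Q_2)\le2\alpha^2s_1 . \qedhere
\]
\end{proof}

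{\bf Condition (i)}. Fix $O_t$. Let $\mu_1$ and $\mu_2$ be the laws of $a_t$ given
$J=1$ and $J=2$, and let $M_t$ be the number of messages in step~2. Couple the two
executions of step~2 maximally, one turn at a time. By Lemma~\ref{lem:turn} with
$i=i_t$, the coupling fails with probability at most $\alpha\E[M_t\mid O_t,J]$,
for either value of $J$. If it does not fail, the two choices can be made equal.
As $\hp_t$ is a mixture of $\mu_1$ and $\mu_2$,
\[
\TV(\mu_J,\hp_t)\le\TV(\mu_1,\mu_2)\le\alpha\E[M_t\mid O_t,J].
\]
Since $\osc(d_t)\le2\beta$, (\ref{eq:neutral}) gives
$\langle\mu_J-h_b,d_t\rangle\ge-2\beta\alpha\E[M_t\mid O_t,J]$. Thus (i) holds
with $\gamma=2\beta\alpha$.

{\bf Condition (ii)}. Apply the chain rule to $O_t$, revealing the turns and the
losses of worker $i_t$ in chronological order. By Lemma~\ref{lem:turn}, the turns
contribute at most $2\alpha^2$ times the expected number of messages given $J=1$,
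and this number is at most $2C_b$. The losses contribute at most
$8m\beta^2=8\rho^2$. By Pinsker's inequality, the laws of $O_t$ under the two
secrets have total variation distance at most
\[
\sqrt{2\alpha^2C_b+4\rho^2}\le\frac14+2\alpha^2C_b+4\rho^2 .
\]
The set $B_t$ has one element and is determined by $O_t$. Hence
$\Pr(J\notin B_t)$ is at least $1/2$ minus half of this distance. With
(\ref{eq:armed}), round $t$ is active with probability at least
\[
\frac12-\frac18-\alpha^2C_b-2\rho^2-\frac1{16}\ \ge\ \frac18-\alpha^2C_b .
\]
Thus (ii) holds with $\Gamma=\alpha^{-2}$.

{\bf Parameters}. The assumptions of the Theorem imply $T\ge k\ge2^{62}$ and
$N\le T$. Replace $k$ by $\min\{k,\lfloor T/2048\rfloor\}$, which reduces it by a
factor of at most $2^{12}$. Let
\[
\rho=\frac{2^{12}R}{\sqrt{kT}}\le2^{-13},\qquad
m=\big\lceil(N/k^2)^{1/3}\big\rceil .
\]
Then $km\le k+(kN)^{1/3}\le T/2048+T^{2/3}\le T/1024$. Hence
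$\beta km=2^{12}R\sqrt{km/T}\le128R$ and $\beta^2kmT=2^{24}R^2$, so
(\ref{eq:cond}) holds. By Lemma~\ref{lem:frame},
\[
C\ge\min\Big\{\frac{T}{64km\alpha^2},\ \frac{R}{\beta\alpha}\Big\}
=\Omega\Big(\min\Big\{\frac Nm,\ k\sqrt{mN}\Big\}\Big).
\]
This is $\Omega(N)$ if $N\le k^2$, and $\Omega((kN)^{2/3})$ otherwise. \qed

\section{Proof of Corollary~\ref{cor:tight}}

\begin{proof}
As $2R\ge\sqrt T$, Theorem~\ref{thm:lower} applies to $2R$. This gives the lower
bound, since $C^*(R)\ge C^*(2R)$ and doubling $R$ changes $\CD$ and $\CU$ by
constant factors.

For the upper bound, suppose first that $\sqrt{nk/T}\ge\min\{1,k/R\}$. Then
Corollary~\ref{cor:main} gives $O(H\CD)$. Otherwise, $\CD=(nk)^{1/3}T^{2/3}$. If
$R\ge54\sqrt{TH^3}$, the claim is Theorem~\ref{thm:few}. If $R<54\sqrt{TH^3}$,
then $N=\Omega(T/H^3)$. As $R\ge\sqrt T/2$, Corollary~\ref{cor:main} gives
$O(H\min\{T,(kT)^{2/3}\})=O(H^4\CU)$.
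\end{proof}

\end{document}
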